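\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\e{{\rm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Upper Tail of the Average Jaccard Index of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the Erd\H{o}s--R\'enyi graph $G(n,p)$ comes to have an unusually large average Jaccard index.
Assuming $np\to\infty$ and $p\to0$, we find the logarithm of the upper tail probability up to a factor $1+o(1)$, for every deviation much larger than the standard deviation and at most a constant multiple of the mean.
Three mechanisms compete: extra edges spread over the graph, a star of leaves, and vertices of high degree with ordinary neighbors.
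For a fixed relative deviation, the last two exchange roles at $np\sim\frac12\log^2n$.
When $np$ is below this point by a constant factor, the conditioned graph has, with high probability, a single dominant vertex, almost all of whose neighbors have degree one.
\end{abstract}

\section{Introduction}

The {\em Jaccard index} \cite{jaccard} compares two finite sets $\mathcal A$ and $\mathcal B$ through the ratio
\[
J(\mathcal A,\mathcal B)=\frac{|\mathcal A\cap\mathcal B|}{|\mathcal A\cup\mathcal B|}.
\]
Applied to the neighborhoods of two vertices, it is a standard similarity score in network analysis (see, e.g., \cite{liben}).
Its average $J_n$ over all vertex pairs measures how much the vertices of a graph resemble one another.

For the Erd\H{o}s--R\'enyi graph $G(n,p)$, Feng, Guo and Hu \cite{fgh} proved that $J_n$ has mean $p/(2-p)$, and that it is asymptotically normal when $np\to\infty$ and $n^2(1-p)\to\infty$.
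Their proof replaces $J_n$ by a linear combination of the number of edges and the number of paths of length two.
This suggests a question. If the vertices of a random graph are far more alike than expected, what has happened to the graph, and do these two counts still explain it?

For subgraph counts, upper tails are by now well studied (see \cite{hms,chms} and the references therein).
Paths of length two are stars, whose tail exponent was found up to constants by \v Sileikis and Warnke \cite{sw}.
For fixed relative deviations, it was found asymptotically by Akhmejanova and \v Sileikis \cite{as} and by Basak and Karmakar \cite{bk}; the latter paper also describes the conditioned graph.
Moderate deviations of subgraph counts are treated in \cite{ggs,aog}.
These results do not apply to $J_n$, which is not monotone in the edge set and is not a polynomial of bounded degree in the edge indicators.
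We know of no earlier sharp tail estimate for it.

We answer the question when $np\to\infty$ and $p\to0$, for deviations much larger than the standard deviation and at most of the order of the mean.
In particular, for fixed $\delta>0$, the event $\{J_n\ge(1+\delta)\E[J_n]\}$ has the same logarithmic probability, to first order, as the corresponding event for paths of length two when $np\ge\frac12\log^2n$.
Below this point the denominator of the index matters.
It becomes cheaper to strip about $n\sqrt{\delta p/2}$ vertices of all their edges and attach them to one common neighbor, so that every pair of them has index 1.
We do not treat fixed $p$, deviations of larger order than the mean, or the lower tail.

The following notation is used.
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $|G|$ for the number of edges of a graph $G$.
A {\em leaf} is a vertex of degree one.
Limits are taken as $n\to\infty$, inequalities are claimed for large $n$, and $a\ll b$ means $a=o(b)$.
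When a small parameter $\varepsilon$ is present, it is held fixed in $o(\cdot)$ terms, and constants in $O(\cdot)$ terms do not depend on it unless we write $O_\varepsilon(\cdot)$.
Chernoff's bounds and Harris's inequality can be found in \cite[Chapter 2]{jlr}.

Section 2 recalls the mean and variance of the index and introduces the rate function.
Section 3 proves the tail asymptotics, and Section 4 describes the conditioned graph.

\section{Average Jaccard index and its rate function}

Let $G=G(n,p)$ have vertex set $[n]$, edge indicators $I_{ij}$ and degrees $d_i$, and put $d=np$.
For $i\ne j$, let $S_{ij}$ be the number of common neighbors of $i$ and $j$, and let $T_{ij}$ be the number of vertices outside $\{i,j\}$ adjacent to at least one of them. Then
\begin{equation}\label{T}
T_{ij}=d_i+d_j-S_{ij}-2I_{ij}\ge\max\{d_i,d_j\}-1.
\end{equation}
As in \cite{fgh}, we set $J_{ij}=S_{ij}/T_{ij}$, with $J_{ij}=p/(2-p)$ if $T_{ij}=0$. We work with
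\[
X=X(G)=\sum_{i<j}J_{ij}=\binom n2J_n,\qquad Y=\frac12\Big(|G|-\binom n2p\Big).
\]

\subsection{Mean and variance}

Suppose that $d\to\infty$ and $p\to0$, and put
\[
\mu=\E[X]=\binom n2\frac p{2-p}\sim\frac{nd}4,\qquad \sigma^2=\frac{nd}8 .
\]
The proof of Theorem 2 in \cite{fgh} shows that
\[
X=\mu+\frac1{(n-2)p(2-p)^2}\sum_{i<j}\sum_{k\ne i,j}\big(2I_{ik}I_{jk}-p(I_{ik}+I_{jk})\big)+R_n,
\]
where $\E[R_n]=0$ and $\V[R_n]=O(n)$.
With $\bar I_{ik}=I_{ik}-p$, the summand equals $2\bar I_{ik}\bar I_{jk}+p(\bar I_{ik}+\bar I_{jk})$.
The linear terms contribute $4Y/(2-p)^2$. The products are uncorrelated, and their contribution has variance $O(n)$. Hence
\begin{equation}\label{var}
\V[X-Y]=o(\sigma^2),\qquad \V[X]\sim\V[Y]\sim\sigma^2 .
\end{equation}

We also need the conditional variance of the edge exposure martingale.
Order the vertex pairs. For a function $Z$ of $G$, let $\nabla_eZ$ be its value with the pair $e$ present minus its value with $e$ absent. Put
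\[
\xi_e=\E[\nabla_eZ\mid I_f,\ f<e],\qquad V_Z=p(1-p)\sum_e\xi_e^2 .
\]
Then $Z-\E[Z]=\sum_e(I_e-p)\xi_e$ and $\E[V_Z]=\V[Z]$.
If $|\nabla_eZ|\le L$ for all pairs and all graphs, Freedman's inequality \cite{freedman} gives, for $x,v>0$,
\begin{equation}\label{freed}
\Prob\big(Z-\E[Z]\ge x,\ V_Z\le v\big)\le\exp\Big\{-\frac{x^2}{2(v+Lx)}\Big\}.
\end{equation}
The condition $V_Z\le v$ always holds for $v=ndL^2/2$.

\subsection{Rate function}

From now on, the deviation $t=t(n)$ and the edge probability satisfy
\begin{equation}\label{ass}
d\to\infty,\qquad p\to0,\qquad \sigma\ll t=O(\mu).
\end{equation}
Define
\[
\ell=\frac12\log\frac td,\qquad \Lambda=\min\Big\{\ell,\log\frac1p\Big\},\qquad g(x)=\lfloor x\rfloor+\sqrt{x-\lfloor x\rfloor},
\]
and, for $u\ge0$,
\[
\psi_1(u)=(d+\ell)\sqrt{2u},\qquad \psi_2(u)=n\Lambda\, g\Big(\frac{4du}{n^2}\Big),\qquad \psi=\min\{\psi_1,\psi_2\}.
\]
These are the costs of two ways to raise $X$ by $u$.
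A star with $s$ leaves adds about $s^2/2$, and has probability roughly $\exp\{-s(d+\log(s/d))\}$.
A vertex with $s$ neighbors of ordinary degree adds only about $s^2/(4d)$, but has probability roughly $\exp\{-s\log(s/d)\}$.
The function $g$, familiar from star counts \cite{as,bk}, accounts for the restriction $s\le n$. Note that
\begin{equation}\label{kappa}
\psi(u)=\kappa\sqrt{2u}\quad\text{for }u\le\frac{n^2}{4d},\qquad\text{where }\kappa=\min\{d+\ell,\sqrt{2d}\,\Lambda\}.
\end{equation}
Allowing also a Gaussian increase of size $y$, we put
\[
F(y,u)=\frac{y^2}{2\sigma^2}+\psi(u),\qquad \Phi=\min_{0\le u\le t}F(t-u,u),\qquad \Psi=\psi(t).
\]
In all proofs, we may pass to a subsequence along which one of the following holds:
\[
\text{Case I: } d\le\log^3n,\qquad\qquad \text{Case II: } d>\log^3n .
\]

\begin{lemma}\label{basic}
Assume \eqref{ass}.
\begin{itemize}
\item[(i)] $F((1+\varepsilon)y,(1+\varepsilon)u)\le(1+3\sqrt\varepsilon)F(y,u)$ for $0<\varepsilon\le1$.
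\item[(ii)] $\Lambda\to\infty$, $\Phi\asymp\min\{t^2/\sigma^2,\Psi\}\to\infty$, and $\Phi\le\Psi=o(t)$.
\item[(iii)] In Case I, $\Lambda=\ell\asymp\log n$, $\sqrt n\le t\le n^{1+o(1)}$, and $\Psi\le\sqrt t\log^4n$.
\item[(iv)] In Case II, $\psi(u)=\psi_2(u)$ for $u=O(t)$. Moreover, $d\ll\Psi\ll d\sqrt t$ and $\Psi\asymp\Lambda t\e^{-\Lambda}$.
\end{itemize}
\end{lemma}

\begin{proof}
By concavity of the square root,
\begin{equation}\label{g}
g(x)=\min\Big\{\sum_kx_k:\ 0\le x_k\le1,\ \sum_kx_k^2\ge x\Big\}.
\end{equation}
Thus $g$ is increasing and subadditive. It also lies between $\max\{x,\sqrt x\}$ and twice this number.
Hence $g(\varepsilon x)\le2\sqrt\varepsilon g(x)$, which gives (i), and
\begin{equation}\label{psi2}
\psi_2(u)\asymp\Lambda\big(\sqrt{du}+pu\big),\qquad \psi_2(t)\asymp\Lambda t\e^{-\Lambda}.
\end{equation}
By \eqref{ass}, $\frac14\log(1/(8p))\le\ell\le\frac12\log n+O(1)$.
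Since one of $u$ and $t-u$ is at least $t/2$, (ii) and (iii) follow.
In Case II, for $0<u=O(t)$,
\[
\frac{\psi_2(u)}{d\sqrt u}=O\Big(\frac{\log n}{\sqrt d}+\sqrt p\log\frac1p\Big)=o(1).
\]
Together with \eqref{psi2} and $t\gg d$, this proves (iv).
\end{proof}

\section{Upper tail}

Our main result is the following.

\begin{theorem}\label{main}
If $np\to\infty$, $p\to0$ and $\sigma\ll t=O(\mu)$, then
\[
-\log\Prob(X\ge\mu+t)\sim\min_{0\le u\le t}\Big\{\frac{(t-u)^2}{2\sigma^2}+\min\{\psi_1(u),\psi_2(u)\}\Big\}.
\]
\end{theorem}

We record two consequences before turning to the proof.

\begin{corollary}\label{large}
Let $\delta>0$ be fixed, $d=np\to\infty$ and $p\to0$. Then
\[
-\log\Prob\Big(J_n\ge\frac{(1+\delta)p}{2-p}\Big)\sim
\begin{cases}
\sqrt{\delta nd/2}\,\big(d+\frac12\log n\big),& d\le\frac12\log^2n,\\[2pt]
\frac12d\sqrt{\delta n}\log n,& d\ge\frac12\log^2n,\ np^2\to0,\\[2pt]
\frac12g(\delta c)\,n\log n,& np^2\to c\in(0,\infty),\\[2pt]
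\delta n^2p^2\log(1/p),& np^2\to\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
Take $t=\delta\mu$. Then $\ell\sim\frac12\log n$ and $\Psi=o(t^2/\sigma^2)$, so $\Phi\sim\Psi$ by Lemma \ref{basic}(i).
The first line is asymptotic to $\psi_1(t)$ and the others to $\psi_2(t)$.
The ratio of the first line to the second is $\sqrt{2d}/\log n+o(1)$, and Lemma \ref{basic}(iv) covers the last two ranges.
\end{proof}

The last three rates are those for the number of paths of length two \cite[Theorem 1]{as}.
For that count, the second line remains valid however slowly $d$ grows.
The first line comes from the denominator of the Jaccard index.

\begin{corollary}\label{gauss}
Assume \eqref{ass} and $d\le n^{2/3-\eta}$ for a fixed $\eta>0$. Put
\[
\kappa_*=\min\Big\{d+\frac13\log n,\ \frac13\sqrt{2d}\log n\Big\},\qquad t_*=3\Big(\frac{\kappa_*nd}{16}\Big)^{2/3}.
\]
Then $-\log\Prob(X\ge\mu+t)\sim t^2/(2\sigma^2)$ if and only if $\limsup t/t_*\le1$.
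\end{corollary}

\begin{proof}
We may assume that $t/t_*\to\rho\in[0,\infty]$. Here $\ell\asymp\Lambda\asymp\log n$ and $t_*=dn^{2/3+o(1)}$.
If $\rho=\infty$, then $\Phi=O(\kappa_*\sqrt t+pt\log n)=o(t^2/\sigma^2)$.
Otherwise \eqref{kappa} applies, with $\kappa\asymp\kappa_*$, and with $\kappa\sim\kappa_*$ if $\rho>0$. We then have
\[
\frac{2\sigma^2\Phi}{t^2}=\min_{0\le v\le1}\big\{(1-v)^2+\beta\sqrt v\big\},\qquad \beta=\frac{2\sqrt2\,\kappa\sigma^2}{t^{3/2}}.
\]
This minimum is continuous and nondecreasing in $\beta$. It equals 1 exactly when $\beta\ge\max_v\sqrt v(2-v)=\frac43\sqrt{2/3}$, that is, when $t\le3(\kappa\sigma^2/2)^{2/3}$.
\end{proof}

This competition between a Gaussian term and one large jump has the form found by Nagaev \cite{nagaev} for independent summands with stretched exponential tails.

\subsection{Lower bound}

\begin{proposition}\label{lower}
Under \eqref{ass}, $\Prob(X\ge\mu+t)\ge\e^{-(1+o(1))\Phi}$.
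\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$ and take a minimizing pair $(t-u,u)$.
If one coordinate is below $\varepsilon t$, replace it by 0 and the other by $t$. Then multiply both by $1+\varepsilon$.
By Lemma \ref{basic}(i), this gives numbers $y,u$, each zero or at least $\varepsilon t$, such that
\[
y+u=(1+\varepsilon)t,\qquad F(y,u)\le(1+O(\sqrt\varepsilon))\Phi .
\]
In particular, $y=o(nd)$. We obtain the increase $y$ from a subgraph $G^0$ on $n'$ vertices, where $(n-n')d=o(t)$, and the increase $u$ from the remaining vertices.

Let $p'=p(1+4y/(nd))$. Then $\binom{n'}2p'/(2-p')=\mu+y+o(t)$.
Under $G(n',p')$, assigning the value $p/(2-p)$ instead of $p'/(2-p')$ to pairs with $T_{ij}=0$ changes $X(G^0)$ by $O(y\e^{-d})=o(t)$ in $L^1$.
By \eqref{var} and Chebyshev's inequality, the event
\[
\mathcal E=\{X(G^0)\ge\mu+y-\varepsilon t/2\}
\]
therefore has probability $q\to1$ under $G(n',p')$.
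If $d\gg\log n$, we include in $\mathcal E$ the condition that all degrees of $G^0$ are $(1+o(1))d$.
The relative entropy of $G(n',p')$ with respect to $G(n',p)$ is $K=(1+o(1))y^2/(2\sigma^2)$.
The entropy inequality $\log\Prob(\mathcal E)\ge-(K+\log2)/q$ gives
\begin{equation}\label{tilt}
\Prob(\mathcal E)\ge\exp\{-y^2/(2\sigma^2)-o(\Phi)\}.
\end{equation}
If $u=0$, take $n'=n$. Otherwise we use one of two constructions.

Suppose that $\psi_1(u)\le\psi_2(u)$, which can happen only in Case I. Let $s=\lceil\sqrt{2u}\rceil+1$.
The probability that the component of vertex $n$ is a star centered at $n$ with $s$ leaves is at least
\begin{equation}\label{star}
\binom{n-1}sp^s(1-p)^{(s+1)n}\ge\exp\{-s(d+\ell+o(\ell))\}.
\end{equation}
Given this component, the rest $G^0$ is distributed as $G(n-s-1,p)$. Also $sd=o(t)$ and $X(G)\ge X(G^0)+\binom s2\ge X(G^0)+u$.

Suppose instead that $\psi_2(u)<\psi_1(u)$. Then $d\gg\log n$, since in Case I \eqref{kappa} forces $d\ge\ell^2$. Put
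\[
x=4du/n^2,\qquad k=\lfloor x\rfloor,\qquad n'=n-k-1,\qquad s=\lceil n'\sqrt{x-k}\rceil .
\]
Here $k=o(d)$ and $(k+1)d=o(t)$. Let $G^0$ be induced on $[n']$.
Require $k$ specified outside vertices to be adjacent to all of $[n']$, and the last one to exactly $s$ vertices of $[n']$.
We have $s/(n'p)=O(\e^\Lambda)$, and $1/p=O(\e^\Lambda)$ if $k\ge1$. So this event has probability at least
\[
p^{kn'}\binom{n'}sp^s(1-p)^{n'}\ge\exp\{-(kn'+s)(\Lambda+O(1))-2d\}\ge\e^{-(1+o(1))\psi_2(u)},
\]
and it is independent of $G^0$.
Let $a_i$ count the outside neighbors of $i\in[n']$, and $a_{ij}$ those common to $i$ and $j$. A superscript 0 refers to $G^0$.
On $\mathcal E$, \eqref{T} gives $d/2\le T^0_{ij}\le T_{ij}\le(2+o(1))d$, and so
\[
J_{ij}\ge J^0_{ij}+\frac{a_{ij}}{(2+o(1))d}-\frac{4S^0_{ij}(a_i+a_j)}{d^2}.
\]
Now $\sum_{i<j}a_{ij}=k\binom{n'}2+\binom s2\sim2du$, while $\sum_jS^0_{ij}\le2d^2$ and $\sum_ia_i=O(\Psi)=o(t)$.
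Thus $X(G)\ge X(G^0)+u-o(t)$.

In either construction, multiplying by \eqref{tilt} gives $\Prob(X\ge\mu+t)\ge\e^{-F(y,u)-o(\Phi)}$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Cost of high degrees}

Call an event {\em negligible} if its probability is $O(\e^{-2\Phi})$.

\begin{lemma}\label{deg}
Fix $\varepsilon>0$, and let $\theta\ge(1+\varepsilon)d$ satisfy $\theta\gg\log n$. Outside a negligible event,
\[
\sum_{k:\,d_k>\theta}d_k\log(d_k/d)=O_\varepsilon(\Psi).
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=x\log(x/d)$ for $x>\theta$, and $\phi(x)=0$ otherwise.
By Chernoff's bound, there is $\alpha=\alpha(\varepsilon)>0$ with $\Prob(d_k\ge x)\le\e^{-4\alpha\phi(x)}$.
Since $\phi(x)\gg\log n$ for $x>\theta$, we get $\E[\e^{2\alpha\phi(d_k)}]\le1+1/n$.
Each edge indicator enters only two degrees, so Finner's generalized H\"older inequality \cite{finner} gives
\[
\E\Big[\prod_k\e^{\alpha\phi(d_k)}\Big]\le\prod_k\E\big[\e^{2\alpha\phi(d_k)}\big]^{1/2}\le2 .
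\]
Hence $\Prob(\sum_k\phi(d_k)>2\Psi/\alpha)\le2\e^{-2\Psi}$.
\end{proof}

As is done for star counts in \cite{as}, we separate the vertices whose degree exceeds a cutoff somewhat below the optimal one. Put
\[
D=\big\lceil\e^{\sqrt{\log n}}\big\rceil,\qquad \lambda=\Lambda-\Lambda^{2/3},\qquad
\tau=\begin{cases}\sqrt t/D^2&\text{in Case I},\\ d\e^\Lambda/\Lambda&\text{in Case II}.\end{cases}
\]
In both cases, $\tau\gg\log n$ and $\log(\tau/d)=\Lambda-O(\sqrt\Lambda)$.
The elements of $H=\{k:d_k\ge\tau\}$ are called {\em hubs}.
For $i\notin H$, let $a_i$ and $b_i$ count its neighbors inside and outside $H$, respectively.
Put $A=\{i\notin H:a_i\ge1\}$ and $m=\sum_{i\in A}a_i$.

We attach to $G$ a {\em cost} $C$ and a {\em gain} $\Gamma$. In Case II, they are
\[
C=\lambda m,\qquad \Gamma=\frac1{4d}\sum_{k\in H}d_k^2 .
\]
In Case I, the degrees of the neighbors of hubs also matter.
Let $h(b)=d-b+b\log(b/d)$ for $0\le b<d$, with $h(0)=d$, and let $h(b)=0$ for $b\ge d$. For $i\in A$, put
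\[
c_i=\lambda a_i+h(b_i),\qquad w_i=\sqrt{\frac{a_i}{a_i+2b_i}} .
\]
Then $C=\sum_{i\in A}c_i$, and $\Gamma$ is the sum of $w_iw_j$ over the pairs $i<j$ in $A$ adjacent to a common hub.
We call $w_i$ the {\em weight} of $i$ and write $W=\sum_{i\in A}w_i$, so that $\Gamma\le W^2/2$.

Let $\mathcal F$ be the event that the bound of Lemma \ref{deg} holds with $\varepsilon=1$, taking $\theta=D$ in Case I and $\theta=2d$ in Case II.
Its complement is negligible. On $\mathcal F$,
\begin{equation}\label{hubs}
\sum_{k\in H}d_k=O(\Psi/\Lambda),\qquad m=(1-o(1))\sum_{k\in H}d_k\ge\frac{\tau|H|}2 .
\end{equation}
For the second assertion, note that $0\le\sum_Hd_k-m\le|H|^2\le(\sum_Hd_k)^2/\tau^2$, so it suffices that $\Psi/(\Lambda\tau^2)\to0$.
In Case I, this follows from Lemma \ref{basic}(iii).
In Case II, the ratio is of order $\Lambda^2dt/\min\{n,\sqrt{dt}\}^3=O(\Lambda^2p^2+\Lambda^2/\sqrt{dt})=o(1)$.

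In Case II, we also have on $\mathcal F$
\begin{equation}\label{medium}
\sum_{k:\,2d<d_k<\tau}d_k^2=O\Big(\frac{\tau\Psi}\Lambda\Big)=o(dt),\qquad \Gamma=O(t).
\end{equation}
The first bound uses $x/\log(x/d)=O(\tau/\Lambda)$ for $2d<x<\tau$.
The second follows from $4d\Gamma\le\min\{n,\sum_Hd_k\}\sum_Hd_k$ and $\sum_Hd_k=O(dt/\min\{n,\sqrt{dt}\})$.

\begin{lemma}\label{entropy}
For all $c\ge0$ and $y\in[-\infty,\infty)$,
\[
\Prob(\mathcal F,\ C\ge c,\ Y\ge y)\le\e^{-c}\,\Prob(Y\ge y-\Psi).
\]
\end{lemma}

\begin{proof}
We may assume $c>0$, so that $m\ge1$.
A {\em configuration} specifies $H$, the $m$ edges leaving $H$ and, in Case I, the numbers $\beta_i=\min\{b_i,\lceil d\rceil\}$ for $i\in A$.
It determines $C$. We consider only configurations that occur on $\mathcal F\cap\{C\ge c\}$.

If a given configuration occurs together with $\mathcal F$ and $Y\ge y$, then:
\begin{itemize}
\item[(a)] its $m$ edges are present;
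\item[(b)] $G-H$ has at least $\binom n2p+2(y-\Psi)$ edges, by \eqref{hubs};
\item[(c)] in Case I, each $i\in A$ with $\beta_i<d$ has at most $\beta_i$ neighbors outside $H\cup A$.
\end{itemize}
Event (a) is independent of the other two, and (b) has probability at most $\Prob(Y\ge y-\Psi)$.
The counts in (c) are independent binomial variables with mean $d-o(1)$.
By Chernoff's bound, (c) has probability at most $\exp\{-\sum_ih(\beta_i)+o(m)\}$.
Since (b) is increasing and (c) is decreasing, Harris's inequality and $C\ge c$ bound the joint probability, in both cases, by
\[
p^m\e^{-c+\lambda m+o(m)}\,\Prob(Y\ge y-\Psi).
\]

Since $|H|\le2m/\tau$, there are at most $(n+1)^{2m/\tau}=\e^{o(m)}$ choices of $H$ for a given $m$.
For each of them, the choices of edges contribute at most
\[
\binom{|H|n}mp^m\le\Big(\frac{2\e d}\tau\Big)^m=\e^{-m\Lambda+O(m\sqrt\Lambda)}.
\]
In Case I, there are at most $(d+2)^m=\e^{O(m\sqrt\Lambda)}$ choices of the $\beta_i$.
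As $\Lambda-\lambda\gg\sqrt\Lambda$, the total for a given $m$ is at most $2^{-m}\e^{-c}\Prob(Y\ge y-\Psi)$. Sum over $m\ge1$.
\end{proof}

\begin{lemma}\label{price}
On $\mathcal F$, we have $C\ge(1-o(1))\psi(\Gamma)$.
In Case I, more precisely, $C\ge(1-o(1))\kappa W$, and the following hold for fixed $\varepsilon\in(0,1)$ and all $i\in A$:
\begin{itemize}
\item[(i)] if $i$ is a leaf, then $c_i=(\lambda+d)w_i$;
\item[(ii)] if $i$ is not a leaf and $b_i<(1-\varepsilon)d$, then $c_i\ge(\lambda+d)w_i+\lambda a_i/3$;
\item[(iii)] if $b_i\ge(1-\varepsilon)d$, then $c_i\ge\lambda\sqrt{2(1-\varepsilon)da_i}\,w_i$.
\end{itemize}
\end{lemma}

\begin{proof}
In Case II, \eqref{g} gives $\sum_Hd_k\ge ng(4d\Gamma/n^2)$, and \eqref{hubs} completes the proof.

In Case I, we omit the index $i$. A leaf in $A$ has $(a,b)=(1,0)$, which gives (i).
Assertion (iii) follows from $c\ge\lambda a$ and $1/w\ge\sqrt{2b/a}$.

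For (ii), first let $b\le d^{3/4}$. Then
\[
c-(\lambda+d)w\ge\lambda(a-w)+d(1-w)-b(1+\log d),
\]
and $a-w\ge0.4a$ because $(a,b)\ne(1,0)$.
If $a\le b$, then $w\le1/\sqrt3$, so $d(1-w)\ge b(1+\log d)$.
If $a>b$, then $b(1+\log d)=o(\lambda a)$. Either way, (ii) holds.

Next let $d^{3/4}<b<(1-\varepsilon)d$. Then $c\ge\lambda a+\varepsilon^2d/2\ge\varepsilon\sqrt{2\lambda ad}$, whence
\[
c/w\ge\max\big\{\lambda\sqrt{2b},\ 2\varepsilon\sqrt{\lambda db}\big\}\gg\lambda+d .
\]
Here we used $d\le\log^3n\ll\lambda^4$. Thus $c-(\lambda+d)w\ge c/3\ge\lambda a/3$, proving (ii).

Summing over $A$ and letting $\varepsilon\to0$ gives $C\ge(1-o(1))\kappa W\ge(1-o(1))\kappa\sqrt{2\Gamma}$.
Finally, \eqref{kappa} applies because $\Gamma\le m^2\le n^{1+o(1)}$.
\end{proof}

\subsection{Linearization}

The next proposition shows that, apart from the gain $\Gamma$, only the number of edges can raise $X$ appreciably.

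\begin{proposition}\label{linear}
Under \eqref{ass}, the event $\{X-\mu>Y+\Gamma+\varepsilon t\}$ is negligible for every fixed $\varepsilon>0$.
\end{proposition}

\begin{proof}[Proof in Case I]
Call a vertex {\em big} if its degree exceeds $D$.
Let the {\em truncation} $G'$ be obtained from $G$ by deleting all edges at big vertices.
We first show that, on $\mathcal F$,
\begin{equation}\label{trunc}
X(G)\le X(G')+\Gamma+O(t/\sqrt D).
\end{equation}

Let $Q$ consist of the big vertices and their neighbors.
The big vertices have total degree $O(\Psi)$, so $|Q|=O(\Psi)$ and $\sum_{i\in Q}d_i=O(D\Psi)$.
A pair disjoint from $Q$ has the same index in $G$ and $G'$.
A pair meeting $Q$ has $T_{ij}>0$, so it contributes to $X(G)$ only if it has a common neighbor.
Among pairs meeting $Q$, at most $O(\tau D\Psi)$ are adjacent or have a common neighbor outside $H$.
At most $|H||Q|=O(\Psi^2/\tau)$ pairs contain a hub and have a common neighbor in $H$.
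By Lemma \ref{basic}(iii), both numbers are $O(t/\sqrt D)$.

Every remaining pair with a positive index lies in $A$, is not adjacent, and has only hubs as common neighbors. For such a pair,
\[
J_{ij}\le\frac{\min\{a_i,a_j\}}{\max\{a_i,a_j\}+b_i+b_j}\le\frac{\sqrt{a_ia_j}}{\sqrt{(a_i+2b_i)(a_j+2b_j)}}=w_iw_j .
\]
This proves \eqref{trunc}.

It remains to prove concentration of $R=X(G')-Y$.
We do so by controlling the conditional variance in Freedman's inequality, a method used for subgraph counts in \cite{ggs}.
Since $\Prob(G'\ne G)\le n\e^{-D}$ decays faster than every power of $n$, \eqref{var} gives
\begin{equation}\label{Rmom}
\E[R]=\mu+o(1),\qquad \E[V_R]=\V[R]=o(\sigma^2).
\end{equation}

For an arbitrary graph $G$, write
\[
X(G')=\sum_vZ_v+\frac p{2-p}\binom N2 .
\]
Here $N$ counts the isolated vertices of $G'$, and $2Z_v$ is the sum of $J_{vj}(G')$ over the vertices $j$ at distance 1 or 2 from $v$ in $G'$. Thus $0\le Z_v\le D^2$.
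Changing the state of a pair $e$ in $G$ alters only edges of $G'$ incident with an end of $e$.
It can therefore affect $Z_v$, or whether $v$ is isolated, only if $v$ is within distance 3 of an end of $e$ in the union of the two truncations. Consequently,
\begin{equation}\label{lip}
|\nabla_eN|,\ |\nabla_eX(G')|,\ |\nabla_eR|\le L,\qquad\text{where } L=D^{O(1)}.
\end{equation}

We claim that also $|\nabla_fV_R|\le D^{O(1)}$ for every pair $f$.
Fix two graphs $G$ and $\widetilde G$. For $e>f$, let $G_e$ agree with $G$ before $e$ and with $\widetilde G$ from $e$ on.
For the coefficients $\xi_e$ belonging to $R$, the difference $\nabla_f\xi_e$ is the average of $\nabla_f\nabla_eR(G_e)$ over $\widetilde G\sim G(n,p)$ when $e>f$, and it is zero otherwise.

Let $\widehat G$ contain each edge of $G$ that is among the first $D+1$ edges of $G$ at both its ends, and each edge of $\widetilde G$ that is among the last $D+1$ edges of $\widetilde G$ at both its ends.
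This graph does not depend on $e$ and has maximum degree at most $2D+2$.
Whatever states are given to $e$ and $f$, the truncation of $G_e$ is a subgraph of $\widehat G+e+f$.

At most $nD^{O(1)}$ pairs $e$ have an end within distance 6 of an end of $f$ in $\widehat G$. For these, we use $|\nabla_f\nabla_eR(G_e)|\le2L$.
For any other $e$, no vertex is within distance 3 of both $e$ and $f$ in $\widehat G+e+f$.
The second differences of $N$ and of every $Z_v$ then vanish, and
\[
|\nabla_f\nabla_eR(G_e)|=\frac p{2-p}|\nabla_eN||\nabla_fN|\le pL^2 .
\]
Summing over $e$ and averaging over $\widetilde G$ gives $\sum_e|\nabla_f\xi_e|\le nD^{O(1)}$.
Hence $|\nabla_fV_R|\le2pL\sum_e|\nabla_f\xi_e|\le D^{O(1)}$, as claimed.

Fix $\eta>0$. By \eqref{Rmom} and \eqref{freed}, applied to the function $V_R$, we have $\Prob(V_R>\eta\sigma^2)\le\exp\{-n^{1-o(1)}\}$.
Applying \eqref{freed} to $R$ now gives
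\[
\Prob\big(R-\E[R]\ge\varepsilon t/2\big)\le\exp\Big\{-\frac{\varepsilon^2t^2}{8(\eta\sigma^2+L\varepsilon t)}\Big\}+\exp\{-n^{1-o(1)}\}.
\]
Recall that $\Phi\le t^2/(2\sigma^2)$ and $\Phi\le\sqrt t\log^4n\le n^{1/2+o(1)}$; in particular, $\Phi\ll t/L$.
For small enough $\eta$, the right-hand side is thus $O(\e^{-2\Phi})$.
Together with \eqref{trunc}, this proves the assertion.
\end{proof}

\begin{proof}[Proof in Case II]
Let $\varepsilon<1/4$. It suffices to obtain the bound with error $O(\varepsilon t)$.
We work on $\mathcal F$ and discard three further negligible events.

We first remove the irregular vertices.
Call a pair {\em thin} if $T_{ij}<2(1-\varepsilon)d$, and put $r=\lceil8\Psi/(\varepsilon^2d)\rceil=o(n)$.
Given $r$ disjoint pairs, count for each pair the vertices outside all $r$ pairs that are adjacent to it.
These counts are independent binomial variables with mean $(2-o(1))d$.
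So the probability that there are $r$ disjoint thin pairs is at most
\[
n^{2r}\e^{-r\varepsilon^2d/2}\le\e^{-r\varepsilon^2d/4}\le\e^{-2\Psi}.
\]

Let $B$ consist of the vertices in a maximal family of disjoint thin pairs, together with all $k$ such that $|d_k-d|>\varepsilon d$.
Two vertices of degree below $(1-\varepsilon)d$ form a thin pair, so at most one such vertex is missed by the family.
Lemma \ref{deg}, with $\theta=(1+\varepsilon)d$, controls the vertices of high degree.
Outside a negligible event we therefore have, by Lemma \ref{basic}(iv) and \eqref{medium},
\begin{equation}\label{B}
d|B|+\sum_{k\in B}d_k=O_\varepsilon(\Psi)=o(t),\qquad |B|=o(\sqrt t),\qquad \sum_{k\in B}d_k^2=4d\Gamma+o(dt).
\end{equation}
Put $U=[n]\setminus B$. For distinct $i,j\in U$, we have $|d_i-d|\le\varepsilon d$ and $|T_{ij}-2d|\le2\varepsilon d$.
For $i\in B$, \eqref{T} and the Cauchy--Schwarz inequality give
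\[
\sum_{j\in U}J_{ij}\le\frac2{\max\{d_i,d\}}\sum_kI_{ik}d_k\le4d+2\Big(\frac1d\sum_{k\in B}d_k^2\Big)^{1/2}=4d+O(\sqrt t).
\]
By \eqref{B}, all pairs meeting $B$ together contribute $o(t)$ to $X$.

Next we compare $G$ with a nearby typical graph.
By Chernoff's and Chebyshev's inequalities, there is a set of graphs $G^0$, of probability at least $1/2$, on which uniformly
\begin{equation}\label{typ}
d^0_i=(1+o(1))d,\qquad S^0_{ij}=o(d),\qquad X(G^0)=\mu+o(t),\qquad Y(G^0)=o(t).
\end{equation}
Let $\rho(G)$ be the least number of edge changes that take $G$ into this set.
Then $|\nabla_e\rho|\le1$, so $\V[\rho]=O(\sigma^2)$. Since $\Prob(\rho=0)\ge1/2$, it follows that $\E[\rho]=O(\sigma)$.
By \eqref{freed}, $t=O(\sigma^2)$ and $\Phi\le t^2/(2\sigma^2)$, the event $\{\rho>Kt\}$ is negligible for a large constant $K$ independent of $\varepsilon$.
We may thus choose $G^0$ satisfying \eqref{typ} that differs from $G$ in $O(t)$ pairs.

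Let $\Delta$ denote the value in $G$ minus the value in $G^0$, and let $\sum^*$ run over pairs $i<j$ in $U$.
A changed edge lies in at most $4d$ paths of length two centered in $U$, in the graph that contains it.
Using \eqref{B} for paths centered in $B$, and \eqref{typ}, we obtain
\begin{equation}\label{small}
\sum_k|\Delta d_k|=O(t),\qquad {\sum}^*|\Delta S_{ij}|=O(dt),\qquad \sum_{j\ne i}S^0_{ij}=(1+o(1))d^2 .
\end{equation}
For $i,j\in U$,
\[
\Delta J_{ij}=\frac{\Delta S_{ij}}{T_{ij}}-\frac{S^0_{ij}\,\Delta T_{ij}}{T_{ij}T^0_{ij}},\qquad
\Delta T_{ij}=\Delta d_i+\Delta d_j-\Delta S_{ij}-2\Delta I_{ij}.
\]
By \eqref{small} and $S^0_{ij}=o(d)$, replacing $T_{ij}$ and $T^0_{ij}$ by $2d$ in the denominators changes $\sum^*\Delta J_{ij}$ by $O(\varepsilon t)$.
For the same reasons, the last two terms of $\Delta T_{ij}$ contribute $o(t)$. Therefore
\begin{equation}\label{diff}
{\sum}^*\Delta J_{ij}=\frac1{2d}{\sum}^*\Delta S_{ij}-\frac1{4d^2}\sum_{i\in U}\Delta d_i\sum_{j\in U\setminus\{i\}}S^0_{ij}+O(\varepsilon t).
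\end{equation}

The sum of $S^0_{ij}$ over pairs meeting $B$ is at most $2d^2|B|=o(dt)$.
Since $\sum_{i<j}S_{ij}=\sum_k\binom{d_k}2$, \eqref{B} gives
\[
{\sum}^*\Delta S_{ij}\le\sum_k\Delta\binom{d_k}2+o(dt)\le d\sum_{k\in U}\Delta d_k+2d\Gamma+O(\varepsilon dt).
\]
Since $|\Delta d_i|\le d$ on $U$, we also have
\[
\sum_{i\in U}\Delta d_i\sum_{j\in U\setminus\{i\}}S^0_{ij}=d^2\sum_{i\in U}\Delta d_i+o(d^2t).
\]
Finally, $\sum_{k\in U}\Delta d_k=4Y+o(t)$ by \eqref{B} and \eqref{typ}.
Thus \eqref{diff} is at most $Y+\Gamma+O(\varepsilon t)$.
As $X(G)\le X(G^0)+\sum^*\Delta J_{ij}+o(t)$, the proof is complete.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{lower}, only the upper bound on the probability remains. Fix a small $\varepsilon>0$.
By Proposition \ref{linear}, outside a negligible event, $X\ge\mu+t$ implies that $\mathcal F$ holds and $Y_++\Gamma\ge(1-\varepsilon)t$.
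Lemmas \ref{basic}(i) and \ref{price} then give
\[
\frac{Y_+^2}{2\sigma^2}+C\ge\Phi',\qquad\text{where }\Phi'=(1-O(\sqrt\varepsilon))\Phi .
\]
Hence, for some integer $0\le j\le1/\varepsilon$,
\[
Y_+\ge y_j:=\sigma\sqrt{2j\varepsilon\Phi'}\qquad\text{and}\qquad C\ge(1-(j+1)\varepsilon)_+\Phi' .
\]
Lemma \ref{basic}(ii) and $t=O(\sigma^2)$ show that $\Psi\ll\sigma\sqrt\Phi\ll\sigma^2$.
For $j\ge1$, inequality \eqref{freed} with $L=1/2$ and $v=\sigma^2$ therefore yields
\[
\Prob(Y\ge y_j-\Psi)\le\e^{-(1-o(1))j\varepsilon\Phi'}.
\]
Apply Lemma \ref{entropy} with $y=y_j$ for $j\ge1$, and with $y=-\infty$ for $j=0$.
Each of the boundedly many values of $j$ contributes at most $\e^{-(1-\varepsilon-o(1))\Phi'}$.
Since $\Phi\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conditional structure}

The change of rate in Corollary \ref{large} reflects a change in the graph itself.

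\begin{theorem}\label{structure}
Let $\delta>0$ be fixed, $d=np\to\infty$ and $p\to0$.
Conditionally on $J_n\ge(1+\delta)p/(2-p)$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\limsup d/\log^2n<1/2$, then one vertex has degree $(1+o(1))\sqrt{\delta nd/2}$, and all but $o(\sqrt{nd})$ of its neighbors are leaves. Every other vertex has degree $o(\sqrt{nd})$.
\item[(ii)] If $\liminf d/\log^2n>1/2$ and $np^2\to0$, then one vertex has degree $(1+o(1))d\sqrt{\delta n}$, and only $o(\sqrt{nd})$ of its neighbors are leaves. Every other vertex has degree $o(d\sqrt n)$.
\item[(iii)] If $np^2\to\infty$ and $\eta\in(0,1)$ is fixed, then $(1+o(1))\delta np^2$ vertices have degree at least $(1-\eta)n$.
\end{itemize}
\end{theorem}

Part (i) needs more than the first-order rate.
When $d\gg\log n$, giving the same set of vertices two common neighbors instead of one has the same cost to first order.

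\begin{proof}
Put $t=\delta\mu$ and $r=\sqrt{2t}\sim\sqrt{\delta nd/2}$, and let $\mathcal U=\{X\ge\mu+t\}$.
Recall that $\Phi\sim\Psi$ and $\ell\sim\frac12\log n$.
By Theorem \ref{main}, negligible events have conditional probability $o(1)$.
All assertions about $G$ below hold with conditional probability tending to one.
In particular, $\mathcal F$ holds, and Lemma \ref{entropy} with $y=-\infty$ gives
\begin{equation}\label{Cup}
C\le-\log\Prob(\mathcal U)+\log n=(1+o(1))\Psi .
\end{equation}
In Case I, \eqref{freed}, \eqref{Rmom} and \eqref{lip} give $\Prob(X(G')>\mu+n^{0.9})\le\exp\{-n^{0.8-o(1)}\}$, so this event is negligible.
By \eqref{trunc},
\begin{equation}\label{Wlow}
W\ge\sqrt{2\Gamma}\ge r\big(1-O(D^{-1/2})\big).
\end{equation}

To prove (i), use \eqref{star} with $s=\lceil r+n^{0.4}\rceil$, for which $\binom s2\ge t+n^{0.9}$.
Given the star, the rest of the graph contributes a variable with mean $\mu-O(sd)$ and variance $O(\sigma^2)$. Hence
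\[
-\log\Prob(\mathcal U)\le r(d+\ell)+o(r\ell).
\]
Since $\lambda\sim\ell$ and $d\ll\sqrt D$, \eqref{Cup} and \eqref{Wlow} imply
\[
\sum_{i\in A}\big(c_i-(\lambda+d)w_i\big)\le o(r\lambda).
\]
By the hypothesis of (i), there are constants $\varepsilon,\gamma\in(0,1/3)$ with $\lambda+d\le(1-\gamma)\lambda\sqrt{2(1-\varepsilon)d}$.
By Lemma \ref{price}, the summand vanishes at leaves and is at least $\gamma\lambda a_i$ at all other vertices.
Thus the sum of $a_i$, and hence of $w_i$, over the vertices of $A$ that are not leaves is $o(r)$.
Also $W\le C/(\lambda+d)\le(1+o(1))r$.

Let $r_k$ count the leaves adjacent to the hub $k$. Then $\sum_kr_k\le W$, and
\begin{equation}\label{one}
(1-o(1))r^2\le2\Gamma\le\sum_kr_k^2+o(r^2)\le W\max_kr_k+o(r^2).
\end{equation}
So some hub has at least $(1-o(1))r$ leaves.
On the other hand, $m\le(1+o(1))r$, so by \eqref{hubs} all hubs together have degree at most $(1+o(1))r$.
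Since $\tau=o(r)$, this proves (i).

Next consider (ii) in Case I. Now $\kappa=\sqrt{2d}\,\ell$.
For small $\varepsilon>0$, call $i\in A$ {\em ordinary} if $a_i=1$ and $b_i\ge(1-\varepsilon)d$.
By Lemma \ref{price}, ordinary vertices have $c_i\ge(1-\varepsilon)\kappa w_i$.
All others have $c_i\ge(1+\gamma)\kappa w_i$, where $\gamma>0$ does not depend on $\varepsilon$.
We have $C\le(1+o(1))\kappa r$ by \eqref{Cup}, and hence $W\sim r$ by Lemma \ref{price} and \eqref{Wlow}.
It follows that the vertices of $A$ that are not ordinary have total weight $O(\varepsilon r)$.
In particular, only $O(\varepsilon r)$ leaves are adjacent to hubs.

Repeat \eqref{one} with $r_k$ equal to the total weight of the ordinary neighbors of $k$, and with error $O(\varepsilon r^2)$.
Some hub then has $r_k\ge(1-O(\varepsilon))r$.
Each ordinary vertex has weight at most $(2(1-\varepsilon)d)^{-1/2}$, so this hub has degree at least $(1-O(\varepsilon))\sqrt{2d}\,r$.
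Meanwhile, $m\le C/\lambda\le(1+o(1))\sqrt{2d}\,r$.
Since $\sqrt{2d}\,r\sim d\sqrt{\delta n}$, letting $\varepsilon\to0$ proves (ii) in this case.

In Case II, the event $\{Y\ge\varepsilon t\}$ is negligible by \eqref{freed}, so Proposition \ref{linear} gives $\Gamma\ge(1-o(1))t$.
Put $x_k=d_k/n$ and $x=4dt/n^2\sim\delta np^2$. By \eqref{hubs} and \eqref{Cup},
\[
\sum_{k\in H}x_k^2\ge(1-o(1))x,\qquad \sum_{k\in H}x_k\le(1+o(1))g(x).
\]
If $x\to0$, then $g(x)=\sqrt x$. So the largest $x_k$ is $(1+o(1))\sqrt x$, and the other hubs have total degree $o(n\sqrt x)$.
Also $\tau=o(n\sqrt x)$. All leaves lie in the set $B$ of \eqref{B}, which has size $o(\sqrt t)$. This completes the proof of (ii).

If $x\to\infty$, then $g(x)\sim x$, so $\sum_Hx_k\sim x$ and $\sum_Hx_k(1-x_k)=o(x)$.
For fixed $\varepsilon\in(0,\eta)$, the hubs with $x_k<1-\varepsilon$ therefore contribute $o(x)$ to $\sum_Hx_k$.
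Thus only $o(x)$ hubs have $1-\eta\le x_k<1-\varepsilon$, and the number with $x_k\ge1-\varepsilon$ lies between $(1-o(1))x$ and $(1+o(1))x/(1-\varepsilon)$.
Since $\tau=o(n)$, letting $\varepsilon\to0$ proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{as}
{\sc Akhmejanova, M. and \v Sileikis, M.} (2025). On the upper tail of star counts in random graphs. arXiv:2501.03404.

\bibitem{aog}
{\sc Alvarado, J. D., Gon\c calves de Oliveira, L. and Griffiths, S.} (2023). Moderate deviations of triangle counts in sparse Erd\H os--R\'enyi random graphs $G(n,m)$ and $G(n,p)$. arXiv:2305.04326.

\bibitem{bk}
{\sc Basak, A. and Karmakar, S.} (2025). Upper tail bounds for irregular graphs. arXiv:2503.05311.

\bibitem{chms}
{\sc Cohen Antonir, A., Harel, M., Mousset, F. and Samotij, W.} (2026). Upper tails for irregular graphs beyond the mean-field regime. arXiv:2606.14564.

\bibitem{fgh}
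{\sc Feng, Q., Guo, S. and Hu, Z.} (2023). Average Jaccard index of random graphs. arXiv:2311.09804.

\bibitem{finner}
{\sc Finner, H.} (1992). A generalization of H\"older's inequality and some probability inequalities. {\em The Annals of Probability} {\bf 20}(4), 1893--1901.

\bibitem{freedman}
{\sc Freedman, D. A.} (1975). On tail probabilities for martingales. {\em The Annals of Probability} {\bf 3}(1), 100--118.

\bibitem{ggs}
{\sc Goldschmidt, C., Griffiths, S. and Scott, A.} (2019). Moderate deviations of subgraph counts in the Erd\H os--R\'enyi random graphs $G(n,m)$ and $G(n,p)$. arXiv:1902.06830.

\bibitem{hms}
{\sc Harel, M., Mousset, F. and Samotij, W.} (2022). Upper tails via high moments and entropic stability. {\em Duke Mathematical Journal} {\bf 171}(10), 2089--2192.

\bibitem{jaccard}
{\sc Jaccard, P.} (1901). Distribution de la flore alpine dans le bassin des Dranses et dans quelques r\'egions voisines. {\em Bulletin de la Soci\'et\'e Vaudoise des Sciences Naturelles} {\bf 37}, 241--272.

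\bibitem{jlr}
{\sc Janson, S., \L uczak, T. and Ruci\'nski, A.} (2000). {\em Random Graphs.} New York: John Wiley \& Sons.

\bibitem{liben}
{\sc Liben-Nowell, D. and Kleinberg, J.} (2007). The link-prediction problem for social networks. {\em Journal of the American Society for Information Science and Technology} {\bf 58}(7), 1019--1031.

\bibitem{nagaev}
{\sc Nagaev, A. V.} (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. {\em Theory of Probability and Its Applications} {\bf 14}(1), 51--64.

\bibitem{sw}
{\sc \v Sileikis, M. and Warnke, L.} (2019). Upper tail bounds for stars. arXiv:1901.10637.

\end{thebibliography}
\end{document}
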